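# Stopping Rules for Ordered Statistics Decoding: Competing with a Genie and the Price of the Hamming Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stopping rules shorten ordered statistics decoding (OSD) by inspecting the distances from codeword estimates to the received sequence. This paper asks how close such a rule can come to a genie that stops at the correct test error pattern (TEP). We consider the binary-input Gaussian channel, with TEPs applied to the $k$ most reliable positions. We propose a rule with a parameter $\theta>0$ that compares the probability of the untested TEPs with a tail probability of the best weighted Hamming distance. For every linear code, its number of TEPs has all tail probabilities and moments within a factor $1+1/\theta$ of the genie's. For a random linear code of any length, its error probability is at most $1+2\theta$ times that of maximum-likelihood (ML) decoding, plus the probability that the TEP list omits the correct pattern.

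We also prove converses for random linear codes. The rule is optimal up to constant factors among *deadline rules*, in which each estimate fixes a time to stop. For long codes below capacity, with a suitable list, it attains the least exponent of the average number of TEPs at every error exponent up to the ML exponent. Near the Shannon limit, deadline rules that see only Hamming distances need exponentially more TEPs.

## I. Introduction

Low-latency communication relies on short codes, and many of the best short codes have no efficient dedicated soft-decision decoder. OSD [1] approaches ML performance for general linear codes. It sorts the received symbols by reliability, adds TEPs to the most reliable hard decisions, and re-encodes each result into a codeword estimate. The TEP list must be long enough to cover rare noise patterns, but the correct estimate usually appears early. The running time therefore depends on deciding when to stop.

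Yue, Shirvanimoghaddam, Vucetic and Li [2] modelled the Hamming distance and the weighted Hamming distance (WHD) of the estimates as two-component mixtures. From these they built hard and soft individual stopping rules (HISR, SISR), group stopping rules (HGSR, SGSR) and discarding rules (HDR, SDR). Their simulations show large savings and suggest that the Hamming distance alone is a good indicator of correctness.

Other probabilistic conditions appear in [3], [4]. When TEPs are sorted by likelihood, exact ML decoding results from stopping once the WHD of the next TEP alone exceeds the best WHD found [5]. The dynamic approximate ideal criterion [6], [7] stops sooner by adding an estimate of the contribution of the remaining positions. The probability of the untested patterns yields soft outputs in [8] and a posterior stopping test for noise guessing in [9]. A learned rule is given in [10].

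The closest benchmark is that of Yue, She, Vucetic and Li [11], who bound the moments of the number of TEPs processed up to the correct one. This count assumes that the correct estimate is recognized on sight, and [11] leaves the trade-off between complexity and error probability for future work. Error and complexity exponents are known for noise guessing [12], [13], where recognition is not an issue because the first codeword found is the output. Decoding within a constant factor of the ML error probability goes back to Evseev [14] and Dumer [15], whose bounds concern worst-case search effort.

To our knowledge, no OSD stopping rule has been proved to stay within constant factors of both the genie's effort and the ML error probability. We ask whether the distances studied in [2] suffice for this, and whether it matters which distance is used. The contributions are as follows.

- We give a rule that is within $1+1/\theta$ of the genie for every code. Its excess error is at most $\theta$ times a random coding union bound adjusted for the weight spectrum (Theorem 1). For long random linear codes below capacity, the excess effort averaged over the channel and the excess error can both be made negligible (Theorem 3).
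- For random linear codes, no deadline rule improves the trade-off between effort and premature stopping by more than constant factors, at any length (Theorem 2).
- For long random linear codes of rate at least $1/2$ and below capacity, with the usual TEP orders, we find the exact exponent of the ratio to the genie that hard deadline rules need in order to keep the ML error exponent. It is positive. Individual rules, including the SISR, also need an exponential ratio (Theorem 4).
- For long random linear codes below capacity, we determine the optimal trade-off between the error exponent and the average number of TEPs. Hard deadline rules miss it at signal-to-noise ratios (SNRs) close to the Shannon limit (Theorem 5).

The proofs borrow the bounding techniques of Gallager [16] and Arıkan [17], the spectrum ratio of Shulman and Feder [18], and the conditioning on an ordered reliability used in [2], [11].

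Section II sets up the model. Section III presents the rule and Section IV its converse. Section V compares soft and hard rules for long codes, and Section VI concludes.

*Notation:* Logarithms are natural, $h$ is the binary entropy function, and $[x]^+=\max\{x,0\}$. We write $x_n\lesssim y_n$ if $x_n\le e^{o(n)}y_n$. For $z\in\{0,1\}^n$, $z_{\mathrm B}$ denotes the first $k$ bits, $z_{\mathrm P}$ the remaining bits, and $w(z)$ the Hamming weight.

## II. Preliminaries

### A. Channel and Reprocessing

A binary linear code $\mathcal C(n,k)$, $1\le k<n$, is sent with symbols $\pm1$ through Gaussian noise of variance $\sigma^2$. The reliability $A$ of a received symbol is its magnitude, with pdf $f_A$ and cdf $F_A$. Given $A=x$, the hard decision is wrong with probability $p(x)=1/(1+e^{2x/\sigma^2})$.

Sorting gives the reliabilities $\alpha=(\alpha_1>\dots>\alpha_n)$, the hard-decision error pattern $Z$, and the permuted code $\widetilde{\mathcal C}$. The sorting permutation is uniform and independent of $(\alpha,Z)$. We write $\mathrm P_\alpha$ for probability given $\alpha$. Under $\mathrm P_\alpha$, the bits $Z_u$ are independent with means $p_u=p(\alpha_u)$.

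We identify an estimate with its difference pattern $z$ from the hard decisions. These patterns form the coset $Z\oplus\widetilde{\mathcal C}$, and $z=Z$ is the correct one. With $\ell_u=2\alpha_u/\sigma^2$, the two distances are
$$d^{(\mathrm H)}(z)=w(z),\qquad d^{(\mathrm W)}(z)=\sum_u\ell_uz_u .$$
The probability $\mathrm P_\alpha(Z=z)$ is proportional to $e^{-d^{(\mathrm W)}(z)}$. Almost surely, distinct patterns have distinct WHDs.

The *list* $e_1,\dots,e_N$ consists of distinct TEPs in $\{0,1\}^k$ of weight at most $m\le k$. It may depend on $\alpha$, but not on the code. Step $t$ generates all estimates with $z_{\mathrm B}=e_t$.

If the first $k$ positions form an information set, each step generates exactly one estimate. This is the case analyzed in [2], which omits the second permutation of OSD. Otherwise, a step generates either nothing or a coset of the subcode that vanishes on those positions. Section III-C treats the second permutation.

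Let $g(z)$ be the index of $z_{\mathrm B}$ in the list, or $\infty$ if it is absent. Put $G=g(Z)$, and define the *residual probability*
$$r(t)=\mathrm P_\alpha(G>t)=1-\sum_{j\le t}\mathrm P_\alpha(Z_{\mathrm B}=e_j),\qquad 0\le t\le N .$$

### B. Stopping Rules

The decoder stops after $T\le N$ steps and outputs the generated estimate of least WHD. It fails if there is none. Let $\epsilon$ be its error probability and $N_a=\mathbb E[T]$. With $\mathrm P_{\rm list}=\Pr(G=\infty)$ and $\mathrm P_{\rm miss}=\Pr(T<G\le N)$, we have
$$\mathrm P_{\rm list}+\mathrm P_{\rm miss}\le\epsilon\le \mathrm P_{\rm list}+\mathrm P_{\rm miss}+\mathrm P_{\rm ML},\tag{1}$$
where $\mathrm P_{\rm ML}$ is the ML error probability.

The genie stops at $T^*=\min\{G,N\}$. For $K\ge1$, a rule is *$K$-competitive* if, for almost all $\alpha$ and all $t$,
$$\mathrm P_\alpha(T>t)\le K\,\mathrm P_\alpha(T^*>t).\tag{2}$$
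Every moment of $T$ is then at most $K$ times the same moment of $T^*$.

A *deadline rule* assigns to each pattern a time $\tau(z)\ge g(z)$, which may depend on $\alpha$ and may be infinite. The decoder stops at the earliest deadline of a generated estimate, or at $N$. The rule is *hard* if $\tau$ depends on $z$ only through $z_{\mathrm B}$ and $d^{(\mathrm H)}(z)$. It is *individual* if $\tau(z)\in\{g(z),\infty\}$ for all $z$.

This class covers the rules defined in [2, Secs. VI–VII]. The HISR and SISR are individual. The HGSR and SGSR, in their distance-threshold form, place deadlines at the ends of reprocessing stages. The SDR is a deadline rule when it discards all remaining TEPs, and the HDR is a choice of list.

### C. Weight Spectrum and Random Linear Codes

Put $\mu=(2^k-1)/(2^n-1)$. If $\mathcal C$ has $n_w$ words of weight $w$, define
$$\kappa=\max_{1\le w\le\min\{n,\,n-k+2m\}}\frac{n_w}{\mu\binom nw}.$$
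Then, for every nonzero $c$ of weight at most $n-k+2m$,
$$\Pr(c\in\widetilde{\mathcal C})\le\kappa\mu.\tag{3}$$
A binomial-like spectrum gives a small $\kappa$. The all-one word does not count when $m<k/2$.

A *random linear code* is a uniformly chosen $k$-dimensional subspace, and all probabilities then include this choice. In that case (3) holds with $\kappa=1$.

For a real score $d(z)$, possibly depending on $\alpha$, let $J_d=|\{z:d(z)\le d(Z)\}|$. We write $J$ when $d=d^{(\mathrm W)}$. The quantity
$$\mathrm{RCU}_\kappa=\mathbb E\min\{1,\kappa\mu(J-1)\}$$
is a linear-code form of the random coding union bound [19].

**Lemma 1.** *A random linear code meets a fixed set $\mathcal A$ of nonzero vectors with probability between $\lambda/(1+\lambda)$ and $\lambda$, where $\lambda=\mu|\mathcal A|$. Hence $\frac12\mathrm{RCU}_1\le\mathrm P_{\rm ML}\le\mathrm{RCU}_1$.*

*Proof:* Two distinct nonzero vectors both lie in the code with probability $\mu(2^k-2)/(2^n-2)\le\mu^2$. The number of codewords in $\mathcal A$ thus has mean $\lambda$ and second moment at most $\lambda+\lambda^2$. Apply the Markov and Cauchy–Schwarz inequalities. For the last claim, take $\mathcal A=\{Z\oplus z:d^{(\mathrm W)}(z)<d^{(\mathrm W)}(Z)\}$. ∎

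## III. The Quantile Stopping Rule

### A. Definition and Performance

For a score $d$, let $v(z)=\mathrm P_\alpha(d(Z)\ge d(z))$. This is the probability that the correct estimate scores at least as badly as $z$. Given $\theta>0$, the *quantile stopping rule* (QSR) stops after step $t$ if some estimate $z$ generated so far satisfies
$$r(t)<\theta\,v(z).\tag{4}$$
Only the best score so far needs testing. The QSR is a deadline rule and uses no information about the code.

**Theorem 1.** *For every linear code, list, SNR and score, and any $\theta=\theta(\alpha)>0$, the QSR satisfies*
$$\mathrm P_\alpha(T>t)\le(1+1/\theta)\,\mathrm P_\alpha(T^*>t)\quad\text{for all }t,\tag{5}$$
$$\mathrm P_{\rm miss}\le\mathbb E\big[\theta\min\{1,\kappa\mu J_d\}\big].\tag{6}$$
*If $d=d^{(\mathrm W)}$, then also*
$$\epsilon\le\mathrm P_{\rm list}+\mathrm P_{\rm ML}+\mathbb E\big[\theta\min\{1,\kappa\mu(J-1)\}\big].\tag{7}$$

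*Proof:* Fix $\alpha$. The definition of $v$ gives $\mathrm P_\alpha(v(Z)\le x)\le x$. If $t<N$ and $T>t$, then either $G>t$ or $v(Z)\le r(t)/\theta$. These events have probabilities $r(t)$ and at most $r(t)/\theta$, which proves (5).

Suppose that $T<G\le N$. Some estimate $z\ne Z$ triggered (4), so
$$v(z)>r(T)/\theta\ge r(G-1)/\theta .$$
Moreover, $z\oplus Z$ is a nonzero codeword of weight at most $n-k+2m$. Define
$$M(x)=|\{z:v(z)>x\}|,\qquad\psi(x)=\min\{1,\kappa\mu M(x)\}.$$
Since $\widetilde{\mathcal C}$ is independent of $(\alpha,Z)$, a union bound with (3) gives
$$\mathrm P_\alpha(T<G\le N)\le\sum_{t=1}^N\big(r(t-1)-r(t)\big)\,\psi\!\left(\frac{r(t-1)}\theta\right)\le\theta\int_0^\infty\psi(x)\,dx.\tag{8}$$
The second inequality holds because $\psi$ is nonincreasing, so the sum is a lower Riemann sum.

For each score value $y$, we have $M(x)=|\{z:d(z)\le y\}|$ on the interval $\mathrm P_\alpha(d(Z)>y)\le x<\mathrm P_\alpha(d(Z)\ge y)$. Also $M(x)=0$ for $x\ge1$. The integral in (8) therefore equals $\mathbb E[\min\{1,\kappa\mu J_d\}\mid\alpha]$, which proves (6).

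For (7), it suffices to count the misses in which ML decoding is correct. The triggering estimate then has a larger WHD than $Z$, so it is not $0$. Since $v(0)=1$, we may replace $M$ by $[M-1]^+$ throughout. ∎

**Corollary 1.** *For a random linear code of any length, at any SNR, the QSR with $d=d^{(\mathrm W)}$ and constant $\theta$ satisfies*
$$N_a\le(1+1/\theta)\,\mathbb E[T^*],\qquad \epsilon\le\mathrm P_{\rm list}+(1+2\theta)\,\mathrm P_{\rm ML}.$$

*Proof:* Combine Theorem 1 with Lemma 1. ∎

For example, with the full list and $\theta=1$, the decoder uses at most twice the genie's average number of TEPs and errs at most three times as often as ML decoding.

**Remark 1.** Counting estimates instead of TEPs costs a factor of at most $1+\kappa$ on average. A step generates no more estimates than there are codewords vanishing on the first $k$ positions. By (3), this number has mean at most $1+\kappa$. It is independent of $\min\{N,\tau(Z)\}$, which bounds $T$ and to which the proof of (5) applies.

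### B. Implementation

A Chernoff bound can replace the exact tail $v$.

**Corollary 2.** *Fix $\theta>0$ and $0<\rho<1$, and put $s=\rho/(1+\rho)$. Let $d^{(\mathrm W)}_{\min}$ be the least WHD found so far. The rule that stops when*
$$\ln r(t)+s\,d^{(\mathrm W)}_{\min}<\ln\theta+\sum_{u=1}^n\ln\big(1-p_u+p_ue^{s\ell_u}\big)\tag{9}$$
*is $(1+1/\theta)$-competitive for every linear code, and*
$$\mathrm P_{\rm miss}\le\frac{\theta}{1-\rho}(\kappa\mu)^\rho\,\Phi(\rho)^n,$$
*where*
$$\phi_\rho(p)=\Big(p^{\frac1{1+\rho}}+(1-p)^{\frac1{1+\rho}}\Big)^{1+\rho},\qquad\Phi(\rho)=\mathbb E\,\phi_\rho(p(A)).$$

*Proof:* Rule (9) is (4) with $v$ replaced by
$$\hat v(z)=\mathrm P_\alpha(Z=z)^s\sum_{z'}\mathrm P_\alpha(Z=z')^{1-s}.$$
Markov's inequality gives $\hat v\ge v$, so (5) persists. Since $\sum_z\hat v(z)^{1/\rho}=\prod_u\phi_\rho(p_u)^{1/\rho}$, the function $\psi$ in (8) is at most $\min\{1,(b/x)^{1/\rho}\}$, where $b=(\kappa\mu)^\rho\prod_u\phi_\rho(p_u)$. This bound integrates to $b/(1-\rho)$. Now average over $\alpha$. ∎

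The right side of (9) takes $O(n)$ arithmetic operations per frame, and updating $r(t)$ takes $O(m)$ per TEP.

### C. The Second Permutation

The original OSD applies TEPs to the lexicographically first information set $I$ of $\widetilde{\mathcal C}$. In this subsection the list, $G$ and $r$ refer to $I$. Put $\Delta=\max I-k$.

**Proposition 1.** *In the original OSD, (5) holds for every code conditionally on $(\alpha,I)$, and $\theta$ may depend on $I$. For a random linear code, with $d=d^{(\mathrm W)}$ and $\theta=\theta_02^{-\Delta/2}$ for a constant $\theta_0>0$,*
$$\mathbb E[1/\theta]\le2.5/\theta_0,\qquad\epsilon\le\mathrm P_{\rm list}+(1+10\theta_0)\,\mathrm P_{\rm ML}.$$

*Proof:* The set $I$ is independent of $(\alpha,Z)$, so the proof of (5) is unchanged.

Given $I$, the last $n-k-\Delta$ columns of the reduced echelon generator matrix of a random linear code are independent and uniform. Thus, for $c\ne0$,
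$$\Pr(c\in\widetilde{\mathcal C}\mid I)\le2^{\Delta+k-n}\le2^{\Delta+1}\mu .$$
Applying the proof of (7) conditionally on $I$ bounds its last term by
$$\mathbb E[\theta2^{\Delta+1}]\,\mathrm{RCU}_1\le4\theta_0\,\mathbb E[2^{\Delta/2}]\,\mathrm P_{\rm ML}.$$
The event $\Delta>j$ requires a nonzero codeword that vanishes on the first $k+j$ positions, so it has probability at most $2^{-j}$. Hence
$$\mathbb E[2^{\Delta/2}]\le1+(\sqrt2-1)\sum_{j\ge0}2^{-j/2}=1+\sqrt2<2.5.\qquad∎$$

## IV. A Finite-Length Converse

For a deadline rule, let $\mathcal A_t=\{z:\tau(z)\le t\}$. Put $\lambda_t=\mu|\mathcal A_t|$ for $t<N$, and $\lambda_t=\infty$ for $t\ge N$.

**Lemma 2.** *For a random linear code,*
$$\mathrm P_\alpha(T\le t\mid Z=z)\ge\tfrac13\min\{1,2\lambda_t\}\quad\text{if }g(z)>t,\tag{10}$$
$$\mathrm P_\alpha(T>t)\ge\tfrac12\,\mathrm P_\alpha(Z\notin\mathcal A_t)\quad\text{if }\lambda_t\le\tfrac12.\tag{11}$$

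*Proof:* The case $t\ge N$ is immediate. Let $t<N$ and $Z=z\notin\mathcal A_t$, which includes the case $g(z)>t$. Then $T\le t$ exactly when the code meets $z\oplus\mathcal A_t$. Apply Lemma 1. ∎

For $S\in\{\mathrm H,\mathrm W\}$, call a set of patterns an *$S$-set* if membership depends only on $z_{\mathrm B}$ and $d^{(S)}(z)$. Almost surely, every set is a W-set. Let $M_S(x)$ be the least size of an $S$-set $\mathcal A$ with $\mathrm P_\alpha(Z\notin\mathcal A)\le x$, and put $\psi_S(x)=\min\{1,\mu M_S(x)\}$.

**Theorem 2.** *For a random linear code, every $K$-competitive deadline rule satisfies*
$$\mathrm P_{\rm miss}\ge\tfrac13\,\mathbb E\Big[\mathbf 1\{G\le N\}\,\psi_S\big(2Kr(G-1)\big)\Big]\tag{12}$$
*with $S=\mathrm W$, and also with $S=\mathrm H$ if it is hard. On the same list, the QSR with $d=d^{(\mathrm W)}$ and $\theta=1/(2K)$ is $(2K+1)$-competitive, and its $\mathrm P_{\rm miss}$ is at most three times that of any such rule.*

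*Proof:* Let $t<N$. If $\lambda_t\le1/2$, then (2) and (11) give $\mathrm P_\alpha(Z\notin\mathcal A_t)\le2Kr(t)$, so $|\mathcal A_t|\ge M_S(2Kr(t))$. In every case, therefore,
$$\min\{1,2\lambda_t\}\ge\psi_S(2Kr(t)).$$
Using (10) at $t=G-1$ proves (12).

For $d=d^{(\mathrm W)}$, the set $\{z:v(z)>x\}$ consists of the most probable patterns and has size $M_{\mathrm W}(x)$. The first inequality of (8) then gives the last claim. ∎

**Remark 2.** In the idealized model behind [2], each TEP yields one estimate, and wrong estimates have independent uniform parity parts. In that model (12) extends to *every* $K$-competitive stopping time of the observed $S$-distances, with $\frac18$ and $2K+1$ in place of $\frac13$ and $2K$.

To see this, redefine
$$\mathcal A_t=\{z:g(z)\le t,\ \mathrm P_\alpha(T\le t\mid Z=z)\ge\tfrac12\}.$$
This $S$-set omits $Z$ with probability at most $(2K+1)r(t)$. Given $G=t+1$, let $Y$ count those of the first $t$ estimates that lie in $\mathcal A_t$. Its mean is $\lambda=2^{k-n}|\mathcal A_t|$, and its second moment is at most $\lambda+\lambda^2$. Conditioning one of these estimates to equal $z$ gives the first $t$ observations the same law as $Z=z$ does. Hence $Y\mathbf 1\{T\le t\}$ has mean at least $\lambda/2$. Cauchy–Schwarz now gives $\mathrm P_\alpha(T\le t\mid G=t+1)\ge\lambda/(4+4\lambda)$.

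## V. Soft and Hard Rules for Long Codes

### A. Exponents

Fix the SNR, let $k/n\to R\in(0,1)$, and put $\bar R=(1-R)\ln2$. Throughout this section $R$ is below capacity, so that the random coding exponent
$$E_r=\max_{0\le\rho\le1}\{\rho\bar R-\ln\Phi(\rho)\}$$
is positive. For $a>0$, let $\bar p(a)=\mathbb E[p(A)\mid A<a]$, and define
$$U=\int_a^\infty\phi_\rho(p(x))f_A(x)\,dx,\qquad V_{\mathrm W}=\int_0^a\phi_\rho(p(x))f_A(x)\,dx,$$
$$V_{\mathrm H}=F_A(a)\,\phi_\rho(\bar p(a)),\qquad V_{\mathrm B}=F_A(a).$$
Here $a$ plays the role of the $k$-th reliability, and the index B refers to guessing $Z_{\mathrm B}$ alone. For $S\in\{\mathrm B,\mathrm H,\mathrm W\}$, set
$$\Lambda_S(a,\rho)=R\ln\frac UR+(1-R)\ln\frac{V_S}{1-R},\qquad H_S=\partial_\rho\Lambda_S,\qquad D_S=\rho H_S-\Lambda_S .$$
The *hard exponent* and the *hard score* are
$$E_{\mathrm H}=\min_{a>0}\max_{0\le\rho\le1}\{\rho\bar R-\Lambda_{\mathrm H}(a,\rho)\},$$
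$$d(z)=\sum_{u\le k}\ell_uz_u+w(z_{\mathrm P})\ln\frac{1-\bar p(\alpha_k)}{\bar p(\alpha_k)}.\tag{13}$$
We write $J_{\mathrm H}$ for $J_d$ with this score.

**Lemma 3.** *We have $E_{\mathrm H}<E_r$, and*
$$\mathbb E\min\{1,\mu J_{\mathrm H}\}\lesssim e^{-nE_{\mathrm H}}\lesssim\mathbb E\int_0^1\psi_{\mathrm H}(x)\,dx.\tag{14}$$
*For a random linear code, $\mathrm P_{\rm ML}=e^{-n(E_r+o(1))}$.*

*Proof:* See Appendix A. ∎

### B. Soft Rules

Letting $\theta$ depend on $\alpha$ removes both constant factors in Corollary 1.

**Theorem 3.** *Suppose that $\kappa\le e^{o(n)}$ and that the list depends only on $\alpha_1,\dots,\alpha_k$. There are $\eta>0$ and a choice of $\theta(\alpha)$ such that, for all large $n$, the QSR with $d=d^{(\mathrm W)}$ satisfies*
$$\Pr(T>t)\le(1+e^{-\eta n})\Pr(T^*>t)\quad\text{for all }t,$$
$$\epsilon\le\mathrm P_{\rm list}+\mathrm P_{\rm ML}+e^{-n(E_r+\eta)} .$$
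*For a random linear code, the last term is $o(\mathrm P_{\rm ML})$.*

*Proof:* See Appendix B. ∎

### C. Hard Rules and Individual Rules

Call a list *monotone* if it is an initial segment of an ordering of $\{0,1\}^k$ in which changing a 0 to a 1 always gives a later TEP. Ordering by weight and ordering by probability both qualify.

**Theorem 4.** *Consider random linear codes and monotone lists. Assume $E_r\le R\ln2$, which always holds for $R\ge1/2$. Suppose that a $K_n$-competitive deadline rule has $\epsilon\lesssim e^{-nE_r}$.*

1. *If the rule is hard, then $K_n\gtrsim e^{n(E_r-E_{\mathrm H})}$. A hard rule with the full list attains this exponent.*
2. *If the rule is individual, then $K_n\ge e^{\eta n}$ for all large $n$, where $\eta>0$ depends only on $R$ and the SNR.*

*Proof:* See Appendix C. ∎

By comparison, Corollary 1 keeps the ML exponent with $K_n=2$. No choice of thresholds, even depending on $\alpha$, gives the HISR, HGSR or SISR this guarantee.

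### D. Average Number of TEPs

Condition (2) constrains every $\alpha$ and every $t$. The last theorem constrains only $N_a$, and it leaves the list free. Define
$$X(E)=\max\{H_{\mathrm B}-D_{\mathrm B}:\ a>0,\ 0\le\rho\le1,\ D_{\mathrm B}\le E\},\tag{15}$$
and let $a_0$ solve $F_A(a_0)=1-R$.

**Theorem 5.** *Consider random linear codes, $0<E\le E_r$, and decoders with $\epsilon\lesssim e^{-nE}$.*

1. *For every list and every stopping rule, $N_a\gtrsim e^{nX(E)}$.*
2. *With a suitable list, the QSR with $d=d^{(\mathrm W)}$ and $\theta=1$ is such a decoder and has $N_a\lesssim e^{nX(E)}$.*
3. *Suppose that*
$$\int_{a_0}^\infty h(p(x))f_A(x)\,dx+(1-R)\,h(\bar p(a_0))>\bar R.\tag{16}$$
*Then there is $\eta>0$ such that every hard deadline rule, with any list, has $N_a\ge e^{n(X(E)+\eta)}$ for all large $n$.*

*Proof:* See Appendix D. ∎

By strict concavity of $h$, the left side of (16) exceeds $\mathbb E\,h(p(A))$, which equals $\bar R$ at the Shannon limit. For every rate, (16) therefore holds on an SNR interval just above that limit.

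## VI. Conclusion

For random linear codes, the WHD is enough to stop OSD within a constant factor of a genie while keeping the error probability within a constant factor of ML. The rule needs only the distance distribution of the correct estimate. Under the conditions of Theorem 4, two features of the rule are essential: it weights the distance, and it can keep searching for a controlled time after a plausible estimate appears.

The converses concern random linear codes, and all results here are analytical. For a fixed code, the excess error is bounded through $\mathrm{RCU}_\kappa$. This can be much larger than the code's own ML error probability, for instance at high SNR, and we claim no constant-factor guarantee in that case.

## Appendix A: Proof of Lemma 3

Let $p^{(\rho)}=p^{1/(1+\rho)}/\phi_\rho(p)^{1/(1+\rho)}$. Differentiation gives $\partial_\rho\ln\phi_\rho(p)=h(p^{(\rho)})$, which is nondecreasing in $\rho$. Thus $\partial_\rho^2\ln U$ is a positive variance plus a nonnegative mean, and likewise $\partial_\rho^2\ln V_S\ge0$. The functions $\Lambda_S$ are smooth, with
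$$\partial_\rho H_S>0,\qquad\partial_\rho D_S=\rho\,\partial_\rho H_S .$$
Also, $D_S(a,0)=-\Lambda_S(a,0)$ is the binary divergence between $1-R$ and $F_A(a)$. As $a\to0$ or $a\to\infty$, $\Lambda_S\to-\infty$ uniformly in $\rho$. Hence the extrema defining $E_{\mathrm H}$ and $X(E)$ are attained.

Let $J_{\mathrm B}$ be the rank of $Z_{\mathrm B}$ among all TEPs in order of decreasing probability, and let $f_k$ be the pdf of $\alpha_k$.

**Lemma 4.** *For $S\in\{\mathrm B,\mathrm H\}$,*
$$f_k(a)\,\mathbb E[J_S^\rho\mid\alpha_k=a]\lesssim f_A(a)\,e^{n\Lambda_S(a,\rho)},$$
*uniformly over $\rho\in[0,1]$ and over $a$ in any compact subset of $(0,\infty)$. For every $L$, some such subset contains $\alpha_k$ except with probability at most $e^{-nL}$, for all large $n$. Moreover, $\mathbb E[J^\rho\mid\alpha]\le\prod_u\phi_\rho(p_u)$.*

*Proof:* Use $J_d\le\sum_ze^{(d(Z)-d(z))/(1+\rho)}$ and its $k$-bit analogue for $J_{\mathrm B}$. The sum factors over positions. A bit with error probability $p$ and score weight $\ln\frac{1-p}p$ contributes $\phi_\rho(p)\le2$ to the $\rho$-th moment. This proves the last claim.

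Given $\alpha_k=a$, the other positions are, up to order, $k-1$ independent samples conditioned on $A>a$ and $n-k$ conditioned on $A<a$. In particular, $w(Z_{\mathrm P})$ is binomial with parameter $\bar p(a)$. The left side of the first claim is therefore at most
$$2n\binom{n-1}{k-1}f_A(a)\,U^{k-1}V_S^{\,n-k},$$
as required. The second claim follows from $\Pr(\alpha_k>a)\le2^n(1-F_A(a))^k$ and $\Pr(\alpha_k<a)\le2^nF_A(a)^{n-k}$. ∎

For lower bounds, define a law $Q=Q^S_{a,\rho}$ of $(\alpha,Z)$ by drawing $n$ independent (reliability, error bit) pairs and sorting them. Each of the $k$ *upper* pairs has reliability density $\phi_\rho(p(x))f_A(x)/U$ on $x>a$, and error probability $p(x)^{(\rho)}$. Each of the $n-k$ *lower* pairs has reliability below $a$ and is drawn as follows.

- For $S=\mathrm W$, it is drawn like an upper pair, on $x<a$ and with normalizer $V_{\mathrm W}$.
- For $S=\mathrm B$, it follows the channel law given $A<a$.
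- For $S=\mathrm H$, its error bit has mean $\bar p(a)^{(\rho)}$, and its reliability follows the channel law given that bit and $A<a$.

The code keeps its law and stays independent of $(\alpha,Z)$.

**Lemma 5.** *Fix $a$, $\rho$ and $\delta>0$.*

1. *Events whose $Q$-probability stays bounded away from zero have true probability $\gtrsim e^{-nD_S}$.*
2. *For $S\in\{\mathrm H,\mathrm W\}$, $S$-sets $\mathcal A(\alpha)$ of size at most $e^{n(H_S-\delta)}$ satisfy $Q(Z\in\mathcal A)\to0$. Under each of the three laws, sets $\mathcal B(\alpha)$ of at most $e^{n(H_{\mathrm B}-\delta)}$ TEPs satisfy $Q(Z_{\mathrm B}\in\mathcal B)\to0$.*
3. *If $Z_{\mathrm B}$ is redrawn from $\mathrm P_\alpha$, part 1 holds for the new law with $D_S-\gamma_1$ in place of $D_S$. If $S=\mathrm W$ and $Z_{\mathrm P}$ is redrawn instead, it holds with $D_{\mathrm W}-\gamma_2$. The functions $\gamma_1,\gamma_2$ of $(a,\rho)$ are continuous, and they are positive for $\rho>0$.*

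*Proof:* Let $q$ be the tilted probability of the error bit drawn in a pair. Relative to the channel law, an upper pair has likelihood ratio $q^{-\rho}/U$. A lower pair has ratio $q^{-\rho}/V_S$, where we read $q=1$ if $S=\mathrm B$. Sorting contributes the factor $\binom nk^{-1}$. By the law of large numbers, $-\frac1n\sum\ln q\to H_S$, so the normalized log-likelihood ratio tends to $D_S$ in $Q$-probability. This proves part 1.

For $S=\mathrm W$, the same limit says that $Z$ has conditional $Q$-probability $e^{-n(H_{\mathrm W}+o(1))}$ given $\alpha$, with probability tending to one. Patterns of this kind in $\mathcal A$ have total mass $o(1)$. The upper pairs alone give the claim for $Z_{\mathrm B}$.

For $S=\mathrm H$, shuffle $Z_{\mathrm P}$ uniformly, which does not affect membership in an H-set. The shuffled pattern equals $z$ with conditional probability at most
$$Q(Z_{\mathrm B}=z_{\mathrm B}\mid\alpha)\Big/\binom{n-k}{w(z_{\mathrm P})}.$$
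Typically this is $e^{-n(H_{\mathrm H}+o(1))}$, and part 2 follows as before.

Redrawing removes the conditional likelihood ratios of the redrawn bits. Thus $\gamma_1$ is $R$ times the mean binary divergence between $p(x)^{(\rho)}$ and $p(x)$ over an upper pair. Similarly, $\gamma_2$ is $1-R$ times this mean over a lower pair. ∎

We now prove Lemma 3. Fix $a$ and $S\in\{\mathrm H,\mathrm W\}$. The function $\rho\bar R-\Lambda_S=D_S+\rho(\bar R-H_S)$ has derivative $\bar R-H_S$. At its maximizer on $[0,1]$, therefore,
$$\max_\rho\{\rho\bar R-\Lambda_S\}=D_S+[\bar R-H_S]^+.\tag{17}$$
Take this $\rho$, put $L=\lfloor e^{n(H_S-\delta)}\rfloor$, and let $\mathcal A(\alpha)$ be a most probable $S$-set of size at most $L$. Lemma 5 gives $\Pr(Z\notin\mathcal A)\gtrsim e^{-nD_S}$.

For $x<\mathrm P_\alpha(Z\notin\mathcal A)$, we have $\psi_S(x)\ge\min\{1,\mu L\}$. Letting $\delta\to0$ and optimizing over $a$ proves the second inequality of (14). The first follows from Lemma 4 and $\min\{1,y\}\le y^\rho$, with $\rho$ chosen optimally for each value of $\alpha_k$.

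Let $\rho^*>0$ attain $E_r$, and choose $a^*$ with $U(a^*,\rho^*)=R\,\Phi(\rho^*)$. Since $U+V_{\mathrm W}=\Phi$, the functions $\Lambda_{\mathrm W}(a^*,\cdot)$ and $\ln\Phi$ agree in value and derivative at $\rho^*$. By strict convexity, $\rho^*$ is the unique maximizer in (17) for $S=\mathrm W$ and $a=a^*$, and the maximum is $E_r$.

For these parameters, $Z\notin\mathcal A$ implies $J-1\ge L$, so $\mathrm{RCU}_1\gtrsim e^{-nE_r}$. The last claim of Lemma 4 gives the reverse inequality. Lemma 1 transfers both to $\mathrm P_{\rm ML}$.

Finally, $\phi_\rho$ is strictly concave in $p$ for $\rho>0$, so Jensen's inequality gives $\Lambda_{\mathrm H}>\Lambda_{\mathrm W}$ there. At $\rho=0$ the two agree, and $0$ is not the maximizer at $a^*$. Hence $\rho\bar R-\Lambda_{\mathrm H}(a^*,\rho)<E_r$ on all of $[0,1]$, which gives $E_{\mathrm H}<E_r$. ∎

## Appendix B: Proof of Theorem 3

Take $\rho=\rho^*$ and write $\varphi(x)=\phi_\rho(p(x))$. Put $\Pi=\prod_{u>k}\varphi(\alpha_u)$ and
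$$\frac1{\theta(\alpha)}=e^{-\eta n}\,\frac{\sqrt\Pi}{\mathbb E[\sqrt\Pi\mid\alpha_k]} .$$
Then $\mathbb E[1/\theta\mid\alpha_1,\dots,\alpha_k]=e^{-\eta n}$. Since $\mathrm P_\alpha(T^*>t)$ depends only on $\alpha_1,\dots,\alpha_k$, averaging (5) proves the first claim.

By Lemma 4, the last term of (7) is at most
$$(\kappa\mu)^\rho\,\mathbb E\Big[\theta\prod_u\varphi(\alpha_u)\Big]=e^{\eta n}(\kappa\mu)^\rho\,\Phi(\rho)^n\,\widetilde{\mathbb E}\big[\beta(\alpha_k)^{n-k}\big],$$
where
$$\beta(a)=\frac{\mathbb E[\sqrt{\varphi(A)}\mid A<a]^2}{\mathbb E[\varphi(A)\mid A<a]},$$
and $\widetilde{\mathbb E}$ refers to i.i.d. reliabilities with density $\varphi f_A/\Phi(\rho)$.

The function $\beta$ is continuous and strictly below one, because $\varphi$ is strictly decreasing. Under the tilted law, $a^*$ is the $(1-R)$-quantile. By Hoeffding's inequality, $\alpha_k\in[a^*/2,2a^*]$ except with exponentially small probability. Hence $\widetilde{\mathbb E}[\beta(\alpha_k)^{n-k}]\le e^{-3\eta n}$ for a small enough $\eta$ and all large $n$. The last term of (7) is then $\lesssim e^{-n(E_r+2\eta)}$. Lemma 3 gives the statement for random linear codes. ∎

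## Appendix C: Proof of Theorem 4

Extend the list to a monotone ordering of all $2^k$ TEPs. Let $G^+$ be the index of $Z_{\mathrm B}$ in this ordering, and extend $r$ by $r(t)=\mathrm P_\alpha(G^+>t)$.

Changing one 0 of a TEP to a 1 gives a later TEP that is at least $e^{-\ell_1}$ times as probable. The last TEP is the all-one word, whose probability is below $2^{-k}$. With $b=1+e^{\ell_1}$, it follows that
$$r(t-1)\le b\,r(t)+2^{-k},\qquad1\le t\le2^k.\tag{18}$$
Gaussian tails give $\ell_1\le n^{2/3}$, and so $b=e^{o(n)}$, outside an event of superexponentially small probability. By assumption, $2^{-k}\lesssim e^{-nE_r}$. The assumption holds for $R\ge1/2$ because $E_r\le\bar R$.

*Part 1.* Let $Y=r(G^+-1)$. By (1) and (12), $\epsilon\ge\frac13\mathbb E\,\psi_{\mathrm H}(2K_nY)$. For $0<x\le1$, let $t$ be the first index with $r(t)<x$. Then (18) gives
$$\mathrm P_\alpha(Y<x)=r(t)\ge(x-2^{-k})/b .$$
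The function $\psi_{\mathrm H}$ is nonincreasing, at most one, and zero on $[1,\infty)$. Integrating over its level sets yields
$$b\,\mathbb E[\psi_{\mathrm H}(2K_nY)\mid\alpha]\ge\frac1{2K_n}\int_0^1\psi_{\mathrm H}(x)\,dx-2^{-k}.$$
Averaging and using (14), we obtain $e^{-nE_{\mathrm H}}/K_n\lesssim e^{-nE_r}$, as claimed.

Conversely, the QSR with the score (13) is a hard rule. With the full list and $\theta=e^{-n(E_r-E_{\mathrm H})}$, it attains the bound by (1), (5), (6) and (14).

*Part 2.* Let $\mathcal A=\{z:\tau(z)<\infty\}$. We first show that $\mathcal A$ rarely omits $Z$. Let $t^*\ge1$ be the first index with $\lambda_{t^*}>1/2$. By (10), the conditional error probability $\epsilon(\alpha)$ is at least $r(t^*)/3$. By (11) at $t^*-1$, together with (2) and (18),
$$\mathrm P_\alpha(Z\notin\mathcal A)\le2K_n\,r(t^*-1)\le2K_n\big(3b\,\epsilon(\alpha)+2^{-k}\big).$$
Thus $\Pr(Z\notin\mathcal A)\lesssim K_ne^{-nE_r}$.

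By (17) and continuity, we can fix $\rho$ slightly below $\rho^*$ such that, at $(a^*,\rho)$,
$$D_{\mathrm W}<E_r,\qquad\zeta:=D_{\mathrm W}-\gamma_2+[\bar R-H_{\mathrm W}]^+<E_r .$$
Let $Q=Q^{\mathrm W}_{a^*,\rho}$ and $\eta=(E_r-D_{\mathrm W})/2$. Suppose that $K_n<e^{\eta n}$ along a subsequence. By Lemma 5(1), $Q(Z\in\mathcal A)\to1$ along it.

Let $t=t(\alpha)$ be the least index with $Q(G^+\le t\mid\alpha)\ge1/2$. Because the rule is individual,
$$Q(Z\in\mathcal A_t\mid\alpha)\ge\tfrac12-Q(Z\notin\mathcal A\mid\alpha).$$
Lemma 5(2) now shows that $|\mathcal A_t|>e^{n(H_{\mathrm W}-\delta)}$ with $Q$-probability tending to one. It also gives $Q(G^+=t)\to0$. So the event
$$\{\,|\mathcal A_t|>e^{n(H_{\mathrm W}-\delta)},\ G^+>t\,\}$$
has $Q$-probability at least $\frac12-o(1)$.

This event does not involve $Z_{\mathrm P}$. By Lemma 5(3), its true probability is $\gtrsim e^{-n(D_{\mathrm W}-\gamma_2)}$. Then (10) gives $\epsilon\gtrsim e^{-n(\zeta+\delta)}$, which is a contradiction for small $\delta$. ∎

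## Appendix D: Proof of Theorem 5

We drop the index B from $\Lambda$, $H$ and $D$.

*The maximizer in (15).* For fixed $a$, both $D$ and $H-D$ increase on $0\le\rho\le1$. If $D(a,0)\le E$, the best choice is therefore the largest feasible value $\rho(a)$. The function $(\Lambda+E)/\rho$ has derivative $(D-E)/\rho^2$, so the resulting objective equals
$$x(a)=\inf_{0<\rho\le1}\Big\{\frac{\Lambda(a,\rho)+E}{\rho}-E\Big\}.\tag{19}$$
The infimum is attained at $\rho(a)$ when $D(a,0)<E$.

Now $\Lambda(a,\rho)=-D(a,0)+R\ln\mathbb E[\phi_\rho(p(A))\mid A>a]$, and both terms decrease for $a>a_0$. By (19), there is a maximizer $(\hat a,\hat\rho)$ of (15) with $\hat a\le a_0$.

It has $\hat\rho>0$. Otherwise $D(\hat a,0)=E$, $\hat a<a_0$ and $\partial_aD(\hat a,0)<0$. For a small fixed $c>0$ and $\xi\downarrow0$, the point $(\hat a+\xi,c\sqrt\xi)$ would then be feasible, since $\partial_\rho D=O(\rho)$. It would raise $H-D$ by an amount of order $\sqrt\xi$, contradicting maximality.

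*Part 1.* Take $Q=Q^{\mathrm B}_{\hat a,\rho}$ with $0<\rho<\hat\rho$, so that $D<E$. Put $t=\lfloor e^{n(H-\delta)}\rfloor$. Since $\Pr(T<G)\le\epsilon$, Lemma 5(1) gives $Q(T<G)\to0$. Lemma 5(2) gives $Q(G>t)\to1$. Hence $Q(T>t)\to1$, and
$$N_a\ge t\Pr(T>t)\gtrsim e^{n(H-D-\delta)}.$$
Let $\delta\to0$ and $\rho\uparrow\hat\rho$.

*Part 2.* Order the TEPs by decreasing probability and write $a=\alpha_k$. If $D(a,0)\ge E$, take $N=1$. By Lemma 4 at $\rho=0$, this case has probability $\lesssim e^{-nE}$. Otherwise, put $\rho=\rho(a)$ and
$$N=\min\big\{2^k,\ \big\lceil e^{n(\Lambda(a,\rho)+E)/\rho}\big\rceil\big\}.$$
Then
$$\mathbf 1\{J_{\mathrm B}>N\}\le J_{\mathrm B}^\rho\,e^{-n(\Lambda+E)},\qquad T^*\le J_{\mathrm B}^\rho N^{1-\rho}.$$
Lemma 4 and (19) give $\mathrm P_{\rm list}\lesssim e^{-nE}$ and $\mathbb E[T^*]\lesssim e^{nX(E)}$, where we use $X(E)\ge H(a_0,0)>0$. Corollary 1 and Lemma 3 complete this part.

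*Part 3.* Take $Q$ and $t$ as in Part 1. By (10), $\Pr(\lambda_t>\frac12,\ G>t)\le3\epsilon$, so this event has vanishing $Q$-probability. Since $Q(G>t)\to1$, we get $Q(\lambda_t\le\frac12)\to1$.

Let $Q'$ be obtained from $Q$ by redrawing $Z_{\mathrm B}$ from $\mathrm P_\alpha$. The shuffling argument of Lemma 5(2) applies to H-sets under $Q'$, with $H_{\mathrm H}$ replaced by
$$H'=R\,\mathbb E\,h(p(A'))+(1-R)\,h(\bar p(\hat a)),$$
where $A'$ is the reliability of an upper pair.

Because $\hat a\le a_0$ and $\phi_\rho(p(x))$ decreases in $x$, the variable $A'$ is stochastically smaller than $A$ conditioned on $A>a_0$. Also $\bar p(a_0)\le\bar p(\hat a)<1/2$. Hence $H'$ is at least the left side of (16), and so $H'>\bar R$.

When $\lambda_t\le1/2$, the H-set $\mathcal A_t$ has at most $1/\mu\lesssim e^{n\bar R}$ elements. Therefore $Q'(\lambda_t\le\frac12,\ Z\notin\mathcal A_t)\to1$. Lemma 5(3) and (11) give
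$$N_a\ge t\Pr(T>t)\gtrsim e^{n(H-D+\gamma_1-\delta)}.$$
As $\delta\to0$ and $\rho\uparrow\hat\rho$, the exponent tends to $X(E)+\gamma_1(\hat a,\hat\rho)>X(E)$. ∎

## References

[1] M. P. C. Fossorier and S. Lin, "Soft-decision decoding of linear block codes based on ordered statistics," *IEEE Trans. Inf. Theory*, vol. 41, no. 5, 1995.

[2] C. Yue, M. Shirvanimoghaddam, B. Vucetic, and Y. Li, "A revisit to ordered statistics decoding: Distance distribution and decoding rules," *IEEE Trans. Inf. Theory*, vol. 67, no. 7, 2021; arXiv:2004.04913.

[3] W. Jin and M. Fossorier, "Probabilistic sufficient conditions on optimality for reliability based decoding of linear block codes," in *Proc. IEEE ISIT*, 2006.

[4] C. Yue, M. Shirvanimoghaddam, G. Park, O.-S. Park, B. Vucetic, and Y. Li, "Probability-based ordered-statistics decoding for short block codes," *IEEE Commun. Lett.*, vol. 25, no. 6, 2021.

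[5] X. Ma, "Guessing what, noise or codeword?" arXiv:2401.16804, 2024.

[6] J. Liang, Y. Wang, S. Cai, and X. Ma, "A low-complexity ordered statistic decoding of short block codes," *IEEE Commun. Lett.*, vol. 27, no. 2, 2023.

[7] Q. Wang, J. Liang, P. Yuan, K. R. Duffy, M. Médard, and X. Ma, "Guessing decoding of short blocklength codes," arXiv:2511.12108, 2025.

[8] K. R. Duffy, P. Yuan, J. Griffin, and M. Médard, "Soft-output guessing codeword decoding," arXiv:2406.11782, 2024.

[9] B. Razeghi, "Tail-calibrated soft-output GRAND for finite-memory noise-effect posteriors," arXiv:2608.04068, 2026.

[10] T. Akyıldız and H. Mahdavifar, "Cost-aware neural early stopping for local constraint OSD decoders," arXiv:2603.20385, 2026.

[11] C. Yue, C. She, B. Vucetic, and Y. Li, "The guesswork of ordered statistics decoding: Guesswork complexity and decoder design," arXiv:2403.18488, 2024.

[12] K. R. Duffy, J. Li, and M. Médard, "Capacity-achieving guessing random additive noise decoding," *IEEE Trans. Inf. Theory*, vol. 65, no. 7, 2019.

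[13] H. K. Miyamoto, R. Combes, and S. Yang, "Mismatched exponents for deterministic and randomised noise-guessing decoding," arXiv:2606.26954, 2026.

[14] G. S. Evseev, "Complexity of decoding for linear codes," *Probl. Inf. Transm.*, vol. 19, no. 1, 1983.

[15] I. Dumer, "Suboptimal decoding of linear codes: Partition technique," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, 1996.

[16] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[17] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, no. 1, 1996.

[18] N. Shulman and M. Feder, "Random coding techniques for nonrandom codes," *IEEE Trans. Inf. Theory*, vol. 45, no. 6, 1999.

[19] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.
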